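# On the stable multi-resolution representation of rough functions with deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-resolution transforms with sub-cell resolution represent piecewise smooth functions very sparsely, but they have not been known to be stable. We build stable transforms of this kind, in every dimension and of every order, from one ReLU network of fixed size. They differ from the identity by a map with arbitrarily small Lipschitz constant, yet they give functions with curved singularities and junctions the coefficient decay of globally smooth functions. For kinks, this holds in $L^2$ and in the Besov range $s<1/p$. For jumps, it holds for $s<1/p-1$ once a layer of gates is added. Both ranges are sharp.

## 1. Introduction

Many functions in physics and imaging are smooth except along a few hypersurfaces. Solutions of Hamilton–Jacobi equations have kinks, solutions of conservation laws have shocks, and images have edges that meet in corners and junctions. Linear multi-resolution methods spend most of their coefficients on these sets. In dimension $d\ge2$, a kink in general limits the $N$-term wavelet error in $L^2$ to $N^{-3/(2(d-1))}$, however smooth the pieces are.

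Data-dependent reconstructions do much better. The essentially non-oscillatory procedure with sub-cell resolution (ENO-SR) of [14] recovers univariate piecewise smooth functions to full order below a critical mesh width [3]. In several variables, high-order methods are available for one kink and scattered data [2], and for indicator functions and cell averages [9, 11]. Harten [15] proposed to build multi-resolution transforms from such reconstructions. Each level is predicted from the coarser ones, and only the prediction errors are stored. The edge-adapted version in [4] is optimally sparse for images with $C^2$ edges.

The difficulty with this programme is stability. The transform is not a change of basis, and a small change in a coarse coefficient can alter every later prediction. Stability has been proved for various continuous predictors without sub-cell resolution, such as weighted ENO [1, 10, 16, 18]. For ENO and ENO-SR one resorts to error control [5], in which the encoder anticipates the thresholding. This gives no protection against any later change of the coefficients. To our knowledge, no high-order transform with sub-cell resolution has been proved stable under arbitrary perturbations.

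Neural networks suggest a way forward. De Ryck, Mishra and Ray [13] showed that the stencil selection in ENO and in second-order ENO-SR is a ReLU network followed by a discontinuous output function. They also asked how far one can get with a *pure* ReLU network, which is automatically Lipschitz continuous. Their network for this purpose is univariate and has error $O(h^2)+O(\epsilon)$, with weights of size $1/\epsilon$. They left several dimensions and unstructured grids open.

We answer their question and use the answer to solve the stability problem. We prove the following results.

- For every dimension and order $m$, one pure ReLU network reconstructs continuous piecewise smooth functions from unstructured data with error $O(h^m)$. Its size and Lipschitz constant do not depend on $h$. On Cartesian grids, a layer of gates extends this to jumps (Theorem 4.1 and Lemma 4.2).
- Our main result is that this network generates a transform $\mathcal T$ of Harten's type such that, for a prescribed $\varepsilon>0$,
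$$(1-\varepsilon)\|f-f'\|_{L^2}\le\|\mathcal Tf-\mathcal Tf'\|_{L^2}\le(1+\varepsilon)\|f-f'\|_{L^2}\quad\text{for all }f,f'\in L^2 .$$
If $f$ is continuous and piecewise $C^m$, the wavelet coefficients of $\mathcal Tf$ decay like those of a $C^m$ function. The estimate holds in Besov norms with $s<1/p$, and for the transform that also removes jumps it holds with $s<1/p-1$ (Theorem 5.1).
- No transform of Harten's type with sub-cell resolution is bi-Lipschitz beyond these thresholds (Theorem 5.2).

Here "piecewise smooth" includes the non-degeneracy conditions of Definition 3.1.

There are two main ideas. First, the network never selects a stencil. It takes a maximum of penalized candidates, each of which is a lower bound for the function. Second, each level is predicted from data that are several levels coarser. This costs only a constant in accuracy, and it makes the nonlinear part of the transform a contraction.

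Several ingredients are borrowed. Max–min formulas go back to McShane's extension formula and to [19], and the former is realized as a ReLU network in [20]. Kinks are located by intersecting polynomials as in [2, 14], and jumps by column sums as in [11]. The inversion of "identity plus contraction" is the principle behind invertible residual networks [6]. Lipschitz encoders and decoders for general compact classes were obtained in [8], but they are neither explicit nor local, and they are built separately for each number of parameters.

## 2. Deep neural networks

A *pure ReLU network* alternates affine maps with the componentwise activation $a\mapsto a_+=\max\{a,0\}$. We have $\max\{a,b\}=a+(b-a)_+$ and $a=a_+-(-a)_+$. Hence any expression formed from linear functionals by finitely many linear combinations, maxima and minima is such a network, without biases.

A *gate* is a unit $(a,b)\mapsto a\mathbf 1_{\{b>0\}}$. A *gated network* is a ReLU network in which one layer also contains gates. We treat both kinds together by means of an index $\iota$. The value $\iota=0$ refers to pure networks and continuous functions, and $\iota=1$ to gated networks and functions that may jump.

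Our networks take the data on a stencil as input and return the value of a reconstruction at a point $x$. This point enters only through the weights of the first layer, which are polynomials in $x$.

## 3. Framework for representing rough functions

Throughout, we fix the dimension $d\ge1$, the order $m\ge2$, an angle parameter $\theta\in(0,1]$ and a sampling parameter $\kappa\ge d$. Constants $C$ may depend on these, and on the function $\varphi$ and the exponents $s,p,q$ introduced below. Further dependence is shown by subscripts. We write $|D^ng|$ for the operator norm of the $n$-th derivative.

### 3.1. Piecewise smooth functions

Let $H_1,\dots,H_k$, $k\ge0$, be distinct hyperplanes through the origin. The *chambers* are the components of their complement. The *facets* are the components of the sets $H_a\setminus\bigcup_{b\ne a}H_b$, and each facet borders two chambers.

The arrangement is *$\theta$-regular* if $k\le1/\theta$ and every chamber or facet $\Sigma$ contains a vector of length at most one whose distance from each $H_b\not\supset\Sigma$ is at least $\theta$. Every arrangement is $\theta$-regular for some $\theta$.

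**Definition 3.1.** Let $A\ge1$. A function $f:\mathbb R^d\to[-A,A]$ belongs to $\mathcal F^1(A)$ if, for every ball $U$ of radius $1/A$, there exist a $\theta$-regular arrangement, a $C^{m+1}$ diffeomorphism $\chi$ of $\mathbb R^d$, and a function $f_\sigma\in C^m(\mathbb R^d)$ for each chamber $\sigma$, with the following properties.

1. We have $\frac12|x-y|\le|\chi(x)-\chi(y)|\le2|x-y|$, and $|D^n\chi|\le A$ for $2\le n\le m+1$.
2. We have $f=f_\sigma$ on $U\cap\chi^{-1}(\sigma)$, and $|D^nf_\sigma|\le A$ for $0\le n\le m$.
3. Each facet $\Sigma$, bordering $\sigma$ and $\sigma'$, has an *order* $r\in\{0,\dots,m\}$. This means that on $U\cap\chi^{-1}(\Sigma)$ the difference $w=f_\sigma-f_{\sigma'}$ satisfies $D^nw=0$ for $n<r$, and $|D^rw|\ge1/A$ if $r<m$.

The class $\mathcal F^0(A)$ consists of the continuous members of $\mathcal F^1(A)$.

Order $0$ is a jump, order $1$ is a kink, and order $m$ means that there is no singularity at this accuracy.

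**Remark 3.2.** One example is the indicator function of a bounded curved polyhedron, by which we mean a diffeomorphic image of a polyhedron. Another is a minimum of finitely many smooth periodic functions whose active gradients are affinely independent at every point. Suitable $\theta$ and $A$ are found by normalizing each local chart to have derivative $I$ at its centre, cutting it off, and using compactness.

The lower bound in condition 3 corresponds to the critical mesh width of [3]. Some such bound is necessary, since $(x(h-x))_+$ vanishes on $h\mathbb Z$.

### 3.2. Data and polynomial fits

For a mesh width $0<h\le1$, the data of $f$ are
$$u_z=\mu_z\big(f(h\,\cdot)\big),\qquad z\in\mathbb Z^d .$$
Here $\mu_z$ is a signed measure of mass one and total variation at most $\kappa$, supported in $\bar B(z,\kappa)$. This covers point values on any node set with fill distance at most $\kappa h$. It also covers cell averages on any mesh with cells of diameter at most $\kappa h$.

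We speak of *tensor data* if $d\mu_z=\prod_n\varphi(x_n-z_n)\,dx$, where $\varphi$ is bounded and $\sum_{i\in\mathbb Z}\varphi(\cdot-i)=1$. Cartesian cell averages are an example. For $\iota=1$ we always assume tensor data.

Put $Z(U)=\{z\in\mathbb Z^d:\bar B(z,\kappa)\subset U\}$ and $\rho_0=8\kappa^2m^2$. For every ball $B$ of radius $\rho_0$ and every polynomial $\pi$ of degree less than $m$,
$$\sup_B|\pi|\le2\max_{z\in Z(B)}|\mu_z(\pi)|.\tag{3.1}$$
Indeed, Markov's inequality on a ball [17] gives $|\nabla\pi|\le m^2\rho_0^{-1}\sup_B|\pi|$ on $B$. Each $x\in B$ is within $3\kappa$ of some $z\in Z(B)$, and then $|\pi(x)-\mu_z(\pi)|\le\frac12\sup_B|\pi|$.

Let $U$ be a bounded set that contains such a ball. We denote by $\pi_U$ the polynomial of degree less than $m$ that minimizes $\sum_{z\in Z(U)}|u_z-\mu_z(\pi)|^2$. Our smoothness indicator is
$$E_U=\max_{z\in Z(U)}|u_z-\mu_z(\pi_U)|.$$
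By (3.1), the map $u\mapsto\pi_U$ is well defined, linear, and bounded uniformly in the measures.

### 3.3. Multi-resolution

On the torus $\mathbb R^d/\mathbb Z^d$, let $u^j(f)$ be the data for $h=2^{-j}$, and let
$$P_jf=\sum_zu_z^j(f)\prod_n\varphi(2^jx_n-z_n).$$
We consider two standard settings, for which we refer to [7].

- **(O)** The data are tensor data, and $\varphi$ is a compactly supported orthonormal scaling function of bounded variation. Examples are the Haar function and the $C^1$ Daubechies functions.
- **(I)** The data are point values, $\mu_z=\delta_z$, and $\varphi(t)=(1-|t|)_+$. This setting is used only for $\iota=0$.

Let $V_j$ be the range of $P_j$, and put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. For a periodic sequence, $|\cdot|_p$ denotes the $\ell^p$ norm with respect to normalized counting measure on a period. For $g\in V_j$ and $0<t\le2^{-j}$,
$$C^{-1}\|g\|_{L^p}\le|u^j(g)|_p\le C\|g\|_{L^p},\qquad\|g(\cdot+te_n)-g\|_{L^p}\le C(2^jt)^{1/p}\|g\|_{L^p}.\tag{3.2}$$
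The second estimate follows from the first, because $\|\varphi(\cdot+t)-\varphi\|_{L^p}\le Ct^{1/p}$.

For $s\in\mathbb R$ and $1\le p,q\le\infty$, let $\mathcal B^s_{p,q}$ be the Banach space of formal series $f=\sum_jQ_jf$ with finite norm
$$\|f\|_{s,p,q}=\big\|\big(2^{js}\|Q_jf\|_{L^p}\big)_{j\ge0}\big\|_{\ell^q}.$$
For such a series we set $u^j(f)=u^j(P_jf)$. In setting (O), the space $\mathcal B^0_{2,2}$ is $L^2$ with its usual norm. If $\varphi$ is smooth enough, $\mathcal B^s_{p,q}$ is the Besov space $B^s_{p,q}$.

A transform $\mathcal S$ is *of Harten's type* if $Q_0\mathcal Sf=Q_0f$ and
$$Q_j\mathcal Sf=Q_jf-\mathcal P_j(P_{j-1}f),\qquad j\ge1,\tag{3.3}$$
where the predictors $\mathcal P_j$ map $V_{j-1}$ into the range of $Q_j$. Such a transform is a bijection of formal series and is inverted level by level.

## 4. Sub-cell resolution as a ReLU DNN

### 4.1. Construction of the network

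We rescale to $h=1$ and define the reconstruction on the cell $I_0=[-\frac12,\frac12)^d$. The cells $I_z=z+I_0$ are treated in the same way. Set
$$\rho_i=(400d/\theta)^i\rho_0\quad(1\le i\le6),\qquad B_*=B(0,\rho_6).$$
Only data with $z\in Z(B_*)$ are used. For a polynomial $\pi$, let $|\pi|_*$ be the largest modulus of its coefficients. Let $|\pi|_{>r}$ be the same for the coefficients of degree greater than $r$, or zero if there are none. The construction involves one large constant $\Lambda$, which depends only on $d,m,\theta,\kappa,\varphi$ and is fixed in Appendix A.

**Step 1.** For $y\in Y=\mathbb Z^d\cap B(0,\rho_2)$, let $\pi_y$ and $E_y$ be the fit and the indicator on $B(y,\rho_1)$. These are the candidate pieces.

**Step 2.** A *template* $e=(c,\nu,r,\omega)$ is a guess for a singularity. It consists of a centre $c\in\mathbb Z^d\cap B(0,\rho_5)$, a normal $\nu$ from a fixed finite $1/(4\rho_4)$-net of the unit sphere, an order $r\in\{1-\iota,\dots,m-1\}$, and a sign $\omega=\pm1$. Define
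$$U_e^\pm=\{x\in B(c,\rho_4):\pm\nu\cdot(x-c)>\kappa\},$$
$$\pi_e^\pm=\pi_{U_e^\pm},\qquad\pi_e=\pi_e^+-\pi_e^-,\qquad E_e=E_{U_e^+}+E_{U_e^-}.$$
We fix a signed coordinate vector $v$ with $v\cdot\nu\ge d^{-1/2}$, and write $x=c+x'+tv$ with $x'\perp v$.

**Step 3.** We define a polynomial $\psi_e$ whose zero set estimates the position of the singularity. For $r\ge1$, let
$$\psi_e=\omega\,\partial_v^{r-1}\pi_e.$$
For $r=0$, let $F_e=\pi_e^-+\pi_e\mathbf 1_{\{t>0\}}$ and form the column sums
$$S_{z'}=\sum_{i\in\mathbb Z,\ |i|\le\rho_2}\big(u_{c+z'+iv}-\mu_{c+z'+iv}(F_e)\big),\qquad z'\in\{0,\dots,m\}^{d-1}.$$
Let $\mu'_{z'}$ denote the tensor measures in the variables $x'$. There is a unique polynomial $g_e(x')$, of degree at most $m$ in each variable, with $\mu'_{z'}(g_e)=S_{z'}$ for these $z'$. This holds because convolution with $\varphi$ is unitriangular on polynomials. For $d=1$, $g_e$ is just the single column sum. Let
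$$\psi_e(x',t)=\omega\Big(g_e(x')+\int_0^t\pi_e(x',t')\,dt'\Big).$$
In all cases $\psi_e$ is linear in $u$, and $\partial_v\psi_e=\omega\,\partial_v^r\pi_e$.

**Step 4.** The strength of the template and our confidence in it are
$$J_e=\partial_v\psi_e\big|_{x=0},\qquad G_e=J_e-\Lambda E_e-\Lambda|\pi_e|_{>r}-\Lambda^{-1}|\pi_e|_* .$$
On $B_*$ we have $|\partial_v\psi_e-J_e|\le C|\pi_e|_{>r}$, with $C$ independent of $\Lambda$. Hence, for large $\Lambda$ and arbitrary data,
$$G_e>0\quad\Longrightarrow\quad\tfrac12J_e\le\partial_v\psi_e\le2J_e\ \text{ on }B_*.\tag{4.1}$$

**Step 5.** Put
$$\alpha_{e,y}=\Lambda\big(G_e+\min\{0,\psi_e(y)\}\big)_+,\qquad\beta_e(x)=-\psi_e(x)-\Lambda E_e,$$
$$T_{e,y}(x)=\begin{cases}\min\{\alpha_{e,y},\Lambda\beta_e(x)_+\}&\text{if }r\ge1,\\ \alpha_{e,y}\mathbf 1_{\{\beta_e(x)>0\}}&\text{if }r=0.\end{cases}$$
The output of the network is
$$\mathcal R^\iota u(x)=\max_{y\in Y}\Big\{\pi_y(x)-\Lambda E_y-\max_eT_{e,y}(x)\Big\},\qquad x\in I_0.\tag{4.2}$$

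The formula is to be read as follows. The term $\pi_y-\Lambda E_y$ is a lower bound for the smooth piece that is present at $y$. The penalty $T_{e,y}(x)$ lowers it further when a singularity separates $y$ from $x$. Every candidate then lies below the function, and one of them is sharp.

By Section 2, $\mathcal R^0$ is a pure ReLU network and $\mathcal R^1$ is a gated network. For fixed $d$, their size is polynomial in $m$, $\kappa$ and $1/\theta$. We write $\mathcal R_h^\iota f$ for the reconstruction from the data of $f$, assembled over all cells and scaled back.

### 4.2. Accuracy and stability

**Theorem 4.1.** *Let $f\in\mathcal F^\iota(A)$ and $0<h\le1$.*

1. *If $\iota=0$, then $|f-\mathcal R^0_hf|\le C_Ah^m$ everywhere.*
2. *If $\iota=1$, then $|f-\mathcal R^1_hf|\le C_A$ everywhere. On each cell, $|f-\mathcal R_h^1f|\le C_Ah^m$ outside a subset of relative measure at most $C_Ah^m$. This subset is null unless the cell is within $Ch$ of a jump of $f$.*

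*Proof.* See Appendix A. ∎

The next lemma makes no assumption on the data.

**Lemma 4.2.** *Let $u,u'$ be data on the stencil, and put $\eta=\max_z|u_z-u_z'|$ and $\Delta=\mathcal R^\iota u-\mathcal R^\iota u'$.*

1. *The network is positively homogeneous, and $|\mathcal R^\iota u|\le C\max_z|u_z|$. Adding the data of a polynomial $\pi$ of degree less than $m$ to $u$ adds $\pi$ to $\mathcal R^\iota u$.*
2. *If $\iota=0$, then $|\Delta|\le C\eta$, and the variation of $\Delta$ along every segment in $I_0$ is at most $C\eta$.*
3. *If $\iota=1$, then $\int_{K\cap I_0}|\Delta|\le Ct^{d-1}\eta$ for every axis-parallel cube $K$ of side $t$.*

*Proof.* The first two claims in part 1 are clear from (4.2). Adding the data of $\pi$ adds $\pi$ to every fit and to $F_e$. It leaves $\pi_e$, $\psi_e$ and all indicators unchanged, which gives the third claim.

For part 2, the bound on $|\Delta|$ holds because (4.2) is a fixed composition of Lipschitz maps. Along a segment, $\Delta$ is continuous, and at each point it agrees with one of a bounded number of polynomials of bounded degree. Distinct polynomials of this family cross a bounded number of times. Hence $\Delta$ has a bounded number of intervals of monotonicity, and its variation is at most $C\sup|\Delta|$.

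For part 3, only the gates need attention. For one gate,
$$\big|\alpha\mathbf 1_{\{\beta>0\}}-\alpha'\mathbf 1_{\{\beta'>0\}}\big|\le|\alpha-\alpha'|+\alpha\mathbf 1_{\{|\beta|\le C\eta\}}.$$
If $\alpha>0$, then $G_e>0$ and $\alpha\le\Lambda J_e$. By (4.1), the set $\{x\in I_0:|\beta|\le C\eta\}$ meets each line parallel to $v$ in length at most $C\eta/J_e$. The last term therefore has integral at most $C\eta$ on each such line. Integrating over the cross-section of $K$ proves the claim. ∎

## 5. Multi-resolution as an invertible DNN

### 5.1. Delayed prediction

Write $R_jf=\mathcal R^\iota_{2^{-j}}f$, which depends only on $P_jf$. For an integer *delay* $l\ge1$, define
$$\mathcal Tf=f-\mathcal Nf,\qquad\mathcal Nf=\sum_{j\ge0}Q_{j+l}R_jf.\tag{5.1}$$
This is a transform of Harten's type. All levels from $l$ on use the same local rule, which commutes with shifts by $2^l$ cells of the predicted level.

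In setting (I), the rule evaluates (4.2) at finitely many points. Encoding and decoding $N$ samples are then both done by pure ReLU networks with $O(N)$ units and skip connections. In setting (O), the output of (4.2) is integrated against wavelets.

We now state the main result of this paper.

**Theorem 5.1.** *Let $1\le p,q\le\infty$ and $s<1/p-\iota$.*

1. *There is a constant $C$, independent of $l$, such that for all $f,f'\in\mathcal B^s_{p,q}$,*
$$\|\mathcal Nf-\mathcal Nf'\|_{s,p,q}\le C\,2^{-l(1/p-\iota-s)}\|f-f'\|_{s,p,q}.\tag{5.2}$$
*Hence, for every $\varepsilon\in(0,1)$ and all large $l$, the transform $\mathcal T$ is a bijection of $\mathcal B^s_{p,q}$ with*
$$(1-\varepsilon)\|f-f'\|_{s,p,q}\le\|\mathcal Tf-\mathcal Tf'\|_{s,p,q}\le(1+\varepsilon)\|f-f'\|_{s,p,q}.\tag{5.3}$$
2. *For every periodic $f\in\mathcal F^\iota(A)$,*
$$\|Q_j\mathcal Tf\|_{L^\infty}\le C_{A,l}\,2^{-jm},\qquad j\ge0.\tag{5.4}$$

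*Proof.* Put $g=f-f'$ and $\Delta_j=R_jf-R_jf'$.

**Step 1.** Let $c_z=u_z^{j+l}(Q_{j+l}\Delta_j)$. Then $c_z=\lambda_z(\Delta_j(2^{-j-l}\cdot))$ for a signed measure $\lambda_z$ of bounded total variation, supported within distance $C$ of $z$. Its mass is zero, because the projections reproduce constants. In setting (O) it has a bounded density, and in setting (I) it is carried by lattice points.

We write $z\to\zeta$ if $2^{-l}z\in I_\zeta$. In the coordinates of level $j$, the coefficients with $z\to\zeta$ involve $\Delta_j$ only on a cube $I_\zeta^*$ made of a bounded number of cells. Taking maxima over all indices $\zeta'$ in the stencils of these cells, define
$$\eta^j_\zeta=\max_{\zeta'}|u^j_{\zeta'}(g)-u^j_\zeta(g)|\quad\text{if }\iota=0,\qquad\eta^j_\zeta=\max_{\zeta'}|u^j_{\zeta'}(g)|\quad\text{if }\iota=1.$$
We claim that
$$\max_{z\to\zeta}|c_z|\le C2^{\iota l}\eta_\zeta^j,\qquad\sum_{z\to\zeta}|c_z|\le C2^{(d-1+\iota)l}\eta^j_\zeta.\tag{5.5}$$

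Let $\iota=0$. By parts 1 and 2 of Lemma 4.2, the function $\Delta_j-u^j_\zeta(g)$ is bounded by $C\eta_\zeta^j$ on $I_\zeta^*$. This gives the first bound. Its variation along each axis-parallel line through $I_\zeta^*$, including the jumps between cells, is also at most $C\eta^j_\zeta$.

Since $\lambda_z$ has mass zero, $|c_z|$ is controlled by the variation of $\Delta_j(2^{-j-l}\cdot)$ along axis-parallel segments in a cube of side $C$ around $z$. In setting (O), this is the $L^1$ Poincaré inequality, with the variations integrated over the cross-sections. In setting (I), it follows by telescoping along grid edges. These cubes have bounded overlap. On the fine scale, a cross-section of $I_\zeta^*$ has measure at most $C2^{(d-1)l}$ and meets at most as many grid lines. Summing over $z$ gives the second bound.

Let $\iota=1$. In the coordinates of level $j$, we have $|c_z|\le C2^{dl}\int_{K_z}|\Delta_j|$, where the cubes $K_z$ have side $C2^{-l}$ and bounded overlap. Part 3 of Lemma 4.2, applied to $K_z$, gives the first bound. Applied to the cells of $I_\zeta^*$, it gives the second.

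**Step 2.** For $p<\infty$, the bounds (5.5) imply
$$2^{-dl}\sum_{z\to\zeta}|c_z|^p\le C^p\,2^{l(\iota p-1)}(\eta_\zeta^j)^p.$$
We average over $\zeta$ and use (3.2) to obtain
$$\|Q_{j+l}\Delta_j\|_{L^p}\le C2^{-l(1/p-\iota)}|\eta^j|_p.\tag{5.6}$$
For $p=\infty$ this is the first bound in (5.5).

**Step 3.** If $\iota=0$, then $\eta_\zeta^j$ is at most a sum of boundedly many differences of neighbouring data. Since $P_jg=\sum_{i\le j}Q_ig$, the estimates (3.2) give
$$|\eta^j|_p\le C\sum_{n=1}^d\|P_jg(\cdot+2^{-j}e_n)-P_jg\|_{L^p}\le C\sum_{i\le j}2^{-(j-i)/p}\|Q_ig\|_{L^p}.$$
If $\iota=1$, they give $|\eta^j|_p\le C\sum_{i\le j}\|Q_ig\|_{L^p}$. In both cases
$$2^{js}|\eta^j|_p\le C\sum_{i\le j}2^{-a(j-i)}\,2^{is}\|Q_ig\|_{L^p},$$
where $a=1/p-s$ for $\iota=0$ and $a=-s$ for $\iota=1$. In either case $a>0$.

We multiply (5.6) by $2^{(j+l)s}$ and apply Young's inequality in $\ell^q$. This proves (5.2). Once the constant in (5.2) is at most $\varepsilon$, the triangle inequality gives (5.3). Since $\mathcal N0=0$, Banach's fixed point theorem shows that $\mathcal T$ is a bijection.

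**Step 4.** For $f\in\mathcal F^\iota(A)$ we have $Q_{j+l}\mathcal Tf=Q_{j+l}(f-R_jf)$. If $\iota=0$, then (5.4) follows at once from Theorem 4.1. If $\iota=1$, the same theorem shows that the mean of $|f-R_jf|$ over every cell of level $j$ is at most $C_A2^{-jm}$. Since $\lambda_z$ has a bounded density, each coefficient of $Q_{j+l}\mathcal Tf$ is at most $C_A2^{dl}2^{-jm}$. On the levels below $l$ it suffices that $f$ is bounded. ∎

For $\iota=0$, the theorem covers $L^2$ and $H^s$ with $s<\frac12$. For $\iota=1$, it covers $H^s$ with $s<-\frac12$ and $B^s_{1,1}$ with $s<0$.

### 5.2. Sharpness

Let $f_t(x)=\operatorname{dist}(x_1-t,\mathbb Z)$ if $\iota=0$, and $f_t(x)=\mathbf 1_{[0,1/2)+\mathbb Z}(x_1-t)$ if $\iota=1$. We say that a transform $\mathcal S$ has *sub-cell resolution* if there is a level $j_0$ such that $Q_j\mathcal Sf_t=0$ for all $j>j_0$ and all $t$. This is the basic exactness property of ENO-SR.

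The transforms (5.1) have this property. For small $h$, a stencil sees at most one singularity of $f_t$, and every position relative to the stencil occurs for some $t$. By part 1 of Lemma 4.2, the rescaled error for a given position is $h^{1-\iota}$ times a function independent of $h$. Theorem 4.1 forces this function to vanish, almost everywhere if $\iota=1$.

**Theorem 5.2.** *In setting (O), let $\mathcal S$ be any transform of Harten's type with sub-cell resolution, and let $p<\infty$. Suppose that $s>1/p-\iota$, or that $s=1/p-\iota$ and $q\le p$. Then $\mathcal S$ is not a bi-Lipschitz bijection of $\mathcal B^s_{p,q}$.*

*Proof.* Suppose that it is. Since $\mathcal Sf_t\in V_{j_0}$ and $\mathcal S$ is injective on formal series, we have $f_t\in\mathcal B^s_{p,q}$. By (3.3),
$$\mathcal Sf_t=P_{j_0}\mathcal S(P_{j_0}f_t).$$
The map $t\mapsto P_{j_0}f_t$ is Lipschitz, because $f_0$ has bounded variation and $\varphi$ is bounded. Therefore $t\mapsto f_t$ is Lipschitz in $\mathcal B^s_{p,q}$, and hence in the larger space $\mathcal B^{1/p-\iota}_{p,p}$.

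Let $\varphi^1$ be the univariate wavelet, and let $\Psi$ be its compactly supported primitive. Put $c_j(t)=\int f_t(2^{-j}x_1)\varphi^1(x_1)\,dx_1$. The numbers $c_j(t-2^{-j}z_1)$ are the coefficients of $Q_{j+1}f_t$ with respect to the wavelets generated by $\varphi^1\otimes\varphi\otimes\dots\otimes\varphi$. We integrate the $p$-th power of the Lipschitz bound over $t$ and apply Fatou's lemma to the difference quotients. This gives
$$\sum_j2^{j(1-\iota p)}\int_0^1|c_j'(t)|^p\,dt<\infty.$$

For large $j$ and $|t|\le\frac14$, direct calculation gives $c_j'(t)=2\Psi(2^jt)$ if $\iota=0$, and $c_j'(t)=-2^j\varphi^1(2^jt)$ if $\iota=1$. The terms of the series are therefore bounded below by a positive constant for large $j$, which is a contradiction. ∎

The next result shows that, for jumps in several dimensions, the predictor cannot be a finite pure network. The counting argument is the one used in [21].

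**Proposition 5.3.** *Let $d=2$. Suppose that a pure ReLU network with $W$ hidden neurons predicts the average of a function over $[0,\frac12]\times[\frac12,1]$ from its averages over the cells $z+[0,1]^2$, $|z|_\infty\le\rho$. Then its error is at least $4^{-W}/(32(\rho+1))$ for the indicator function of some half-plane.*

*Proof.* Consider the half-planes $x_2<\frac12+a(x_1-b)$ with $a=1/(2\rho+2)$ and $0\le b\le\frac12$. Within the stencil, the boundary stays in one row of cells, so the data are affine in $b$. The quantity to be predicted is $2a(\frac12-b)^2$.

Each activation pattern occurs on an interval of values of $b$. Hence the output is affine on an interval of length $L\ge2^{-W-1}$. On this interval the error is at least $2aL^2/8$. ∎

## 6. Applications to data compression

Let $g=\mathcal Tf$, let $\tilde g$ be any modification of $g$, and let $\tilde f=\mathcal T^{-1}\tilde g$. The modification may come from thresholding, quantization or noise, and the encoder need not know it. In each statement below, the delay is chosen so that (5.3) holds in the norm used in the proof.

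**Corollary 6.1.** *If $s\le0$ and $s<1/p-\iota$, then for every $J$,*
$$\|P_J(f-\tilde f)\|_{L^p}\le\frac1{1-\varepsilon}\sum_{j\le J}2^{|s|(J-j)}\|Q_j(g-\tilde g)\|_{L^p}.$$

*Proof.* By (3.3), $P_Jf$ depends only on $P_Jg$, and likewise for $\tilde f$. We may thus assume that $g,\tilde g\in V_J$. The left-hand side is at most $2^{|s|J}\|f-\tilde f\|_{s,p,1}$, and we apply (5.3). ∎

For kinks and $p<\infty$ we may take $s=0$. This is the classical stability inequality for multi-resolution transforms, with a constant arbitrarily close to one. For kinks in $L^\infty$ and for jumps in $L^1$, the inequality holds up to an arbitrarily small power of the resolution.

**Corollary 6.2.** *Consider setting (O).*

1. *Let $\iota=0$ and $f\in L^2$. Keeping the $N$ largest orthonormal wavelet coefficients of $g$ minimizes $\|f-\tilde f\|_{L^2}$ over all $N$-term series $\tilde g$, up to the factor $(1+\varepsilon)/(1-\varepsilon)$. If $f\in\mathcal F^0(A)$, the error is at most $C_{A,l}N^{-m/d}$.*
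2. *Let $\iota=1$, $d\ge2$ and $f\in\mathcal F^1(A)$. Suppose that the pieces $f_\sigma$ in Definition 3.1 agree on $U$ with polynomials of degree less than $m$. Then $P_Jg$ has at most $N=C_{A,l}2^{J(d-1)}$ non-zero wavelet coefficients. These determine $R_Jf$, and*
$$\|f-R_Jf\|_{L^2}\le C_{A,l}N^{-(m+1)/(2(d-1))}.$$

*Proof.* The first claim of part 1 follows from (5.3) in $L^2$ and Parseval's identity. The rate follows from (5.4), which gives $\|g-P_Jg\|_{L^2}\le C_{A,l}2^{-Jm}$.

In part 2, all but $C_A2^{j(d-1)}$ of the stencils of level $j$ see a single polynomial. The reconstruction is exact on their cells, by Lemma 4.2. This gives the number of coefficients. The remaining cells of level $J$ have total volume at most $C_A2^{-J}$. By Theorem 4.1, the mean square error on each of them is at most $C_A2^{-Jm}$. ∎

Thus kinks and their junctions do not affect the rate of compression. For curved polygons in the plane, part 2 gives the rate $N^{-(m+1)/2}$. For comparison, curvelets give $N^{-1}$ up to logarithms for $C^2$ edges [12].

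## 7. Discussion

We have shown that sub-cell resolution and stability are compatible in every dimension and at every order. A fixed ReLU network can replace the discontinuous decisions of ENO-SR with no loss of order. When its predictions are delayed, it defines an almost isometric change of variables in which the singularities are no longer visible. By Theorem 5.2, the thresholds $1/p$ and $1/p-1$ apply to every transform of Harten's type with sub-cell resolution.

Three limitations remain. First, our radii are chosen to make the proofs short and are far too large for computation, and we have run no numerical experiments. The architecture (4.2) could be trained with much smaller radii, but our guarantees would not then apply. Second, the decay (5.4) is proved only for the class of Definition 3.1, which excludes cusps and edges that fade out. The stability estimate has no such restriction. Third, we do not know whether some high-order transform satisfies the one-sided inequality of Corollary 6.1 with $s=0$ for kinks in $L^\infty$, or for jumps in $L^1$.

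## Appendix A. Proof of Theorem 4.1

It suffices to treat the cell $I_0$. We apply Definition 3.1 with $U=B(0,1/A)$. By Lemma 4.2 the error is always at most $C_A$. We may therefore assume that $h$ is smaller than any given constant depending on $A$. In particular, $hB_*\subset U$.

In this appendix, the constants $C$ are independent of $\Lambda$ and $A$, whereas the constants in $O(\cdot)$ may depend on both. We choose $\Lambda$ larger than finitely many constants $C$.

Put
$$F(x)=f(hx),\qquad F_\sigma(x)=f_\sigma(hx),\qquad\chi_h(x)=h^{-1}\chi(hx),\qquad\Gamma_a=\chi_h^{-1}(H_a).$$
From now on, chambers and facets are understood as preimages under $\chi_h$. For a facet, $w$ denotes the difference of the two adjacent functions $F_\sigma$. We write $\|g\|=\max_{n\le m}\sup_{B_*}|D^ng|$. Note that $D^nF_\sigma=O(h^n)$ for $n\le m$, and that $|D^rw|\ge h^r/A$ on the part in $B_*$ of a facet of order $r<m$.

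**Lemma A.1.**

1. *Let $\xi$ lie in the closure of a chamber or facet $\Sigma$, and let $t>0$. There is a point $\xi'\in\Sigma$ with $|\xi'-\xi|\le4t/\theta$ whose distance from every $\Gamma_b\not\supset\Sigma$ is at least $t$.*
2. *Suppose that the closures of the chambers $\sigma,\sigma'$ meet $\bar B(c,t)$. Then $\sigma$ and $\sigma'$ are joined by a chain of adjacent chambers that crosses at most $1/\theta$ facets. Each of these facets meets $B(c,5t)$ and lies on a hypersurface $\Gamma_a$ that separates $\sigma$ from $\sigma'$.*
3. *Each $\Gamma_a$ is the zero set of a function $\phi_a$ with $\nabla\phi_a=\nu_a+O(h)$ on $B_*$ and $D^n\phi_a=O(h^{n-1})$ for $1\le n\le m+1$. The $\nu_a$ are unit vectors with $|\nu_a\pm\nu_b|\ge\theta/4$ for $a\ne b$.*
4. *Suppose that a facet of order $r$ on $\Gamma_a$ meets $B_*$. Then $D^nw=O(h^m)$ on all of $\Gamma_a\cap B_*$ for $n<r$. If $r=m$, then $w=O(h^m)$ on $B_*$.*

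*Proof.* For part 1, add to $\chi_h(\xi)$ the vector from the definition of $\theta$-regularity, multiplied by $2t/\theta$, and pull back.

For part 2, choose points of $\sigma$ and $\sigma'$ close to $\bar B(c,t)$ such that the segment between their images avoids all intersections of two hyperplanes. This segment crosses each separating hyperplane once and crosses no other. Its preimage lies in $B(c,5t)$.

For part 3, let $\phi_a$ be the component of $\chi_h$ normal to $H_a$, scaled so that $\nu_a=\nabla\phi_a(0)$ is a unit vector. The hyperplane $H_a$ contains a vector of length at most one at distance at least $\theta$ from $H_b$. Its preimage $y$ under $D\chi_h(0)$ satisfies $|y|\le2$, $\nu_a\cdot y=0$ and $|\nu_b\cdot y|\ge\theta/2$. This gives the bound on $|\nu_a\pm\nu_b|$.

For part 4, the restriction of $(D^n(f_\sigma-f_{\sigma'}))\circ\chi^{-1}$ to $H_a$ is bounded in $C^{m-n}$ and vanishes on a relatively open set. By Taylor's theorem, it is $O(h^{m-n})$ within distance $O(h)$ of this set. Rescaling contributes the factor $h^n$. The last claim is Taylor's theorem at a point of the facet. ∎

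**Lemma A.2.** *Let $U\subset B_*$, and suppose that $U\cap\sigma$ contains a ball of radius $\rho_0$. Then $\|\pi_U-F_\sigma\|\le CE_U+O(h^m)$. If moreover $U\subset\sigma$, then $E_U=O(h^m)$.*

*Proof.* The Taylor polynomial $\pi$ of $F_\sigma$ of degree $m-1$ satisfies $\|F_\sigma-\pi\|=O(h^m)$. On the given ball we have $|\mu_z(\pi_U-\pi)|\le E_U+O(h^m)$. Now (3.1) and the equivalence of norms on polynomials give the first claim. For the second, compare the least squares residual of $\pi_U$ with that of $\pi$. ∎

The next lemma is the key step. It shows that a template with appreciable confidence describes a true singularity, even near a junction.

**Lemma A.3.** *There is a constant $K$, depending on $A$, with the following property. If $G_e\ge Kh^m$ for a template $e=(c,\nu,r,\omega)$, then some $\Gamma_a$ carries a facet of order $r$ that meets $B(c,\rho_1)$. For $x\in B(0,\rho_2)$ there is a unique number $\delta(x)$ with $x-\delta(x)v\in\Gamma_a\cap B_*$, and its sign gives the side of $\Gamma_a$ on which $x$ lies. Moreover,*
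$$\begin{aligned}\psi_e(x)&\ge\tfrac12J_e\delta(x)-\tau_e&&\text{if }\delta(x)\ge0,\\ \psi_e(x)&\le\tfrac12J_e\delta(x)+\tau_e&&\text{if }\delta(x)\le0,\end{aligned}\tag{A.1}$$
*where $\tau_e=CE_e+O(h^m)\le J_e$. If $r=0$, then $J_e\ge1/(3A)$.*

*Proof.* We have $E_e\le J_e/\Lambda$ and $h^m\le J_e/K$. By the choice of $\Lambda$ and then of $K$, each of the finitely many quantities of the form $CE_e+O(h^m)$ below is at most $J_e/16$. Let $\tau$ be the quantity of this form provided by Lemma A.2 for the sets $U_e^\pm$.

**Step 1.** We say that a chamber $\sigma$ has *type* $\pm$ if $\|F_\sigma-\pi_e^\pm\|\le\tau$. No chamber has both types, since $\|\pi_e\|\ge J_e>2\tau$.

Call $\xi\in B(c,\rho_4/2)$ *deep* if its distance from all the hypersurfaces is at least $3\rho_0$. If $\xi$ is deep and $\pm\nu\cdot(\xi-c)\ge0$, then the ball $B(\xi\pm2\rho_0\nu,\rho_0)$ lies both in $U_e^\pm$ and in the chamber of $\xi$. By Lemma A.2, this chamber has type $\pm$. Consequently,
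$$\text{for deep }\xi,\ \ \nu\cdot(\xi-c)\text{ is non-zero and its sign is the type of the chamber of }\xi.\tag{A.2}$$
By part 1 of Lemma A.1, every chamber whose closure meets $B(c,\rho_3)$ contains a deep point, and thus has a type.

**Step 2.** Call a facet *active* if it meets $B(c,\rho_3)$ and its two chambers have opposite types. We show that all active facets lie on one hypersurface.

Consider an active facet on $\Gamma_a$, and orient $\nu_a$ towards its chamber of type $+$. By part 1 of Lemma A.1, the facet contains a point $\xi'\in B(c,5\rho_3/\theta)$ such that $B(\xi',\rho_3)$ meets no other hypersurface. Let $y\perp\nu_a$ with $|y|\le\rho_3/2$. By part 3 of that lemma, the points $\xi'+y\pm4\rho_0\nu_a$ are deep and lie in the adjacent chamber of type $\pm$. Then (A.2) gives
$$|\nu\cdot(\xi'+y-c)|<4\rho_0\,\nu\cdot\nu_a.$$
Applying this to $y$ and $-y$, we find that $\nu\cdot\nu_a>0$ and $|\nu\cdot y|\le4\rho_0$. Hence
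$$|\nu-\nu_a|\le16\rho_0/\rho_3\le\theta/(16d).\tag{A.3}$$
By part 3 of Lemma A.1, this can hold for only one index $a$.

**Step 3.** We apply part 1 of Lemma A.1 with $t=3\rho_0$ to the points $c\pm(16\rho_0/\theta)\nu$. This produces two deep points in $\bar B(c,28\rho_0/\theta)$, whose chambers have opposite types by (A.2). A chain between these chambers crosses an active facet at a point $\xi\in B(c,\rho_1)$. Let $\Gamma_a$ be its hypersurface, and let $w$ be the function of type $+$ minus the function of type $-$. Then
$$\|w-\pi_e\|\le2\tau.\tag{A.4}$$

By (A.3), we have $\partial_v\phi_a>0$ on $B_*$. Over $|x'|\le2\rho_5$, the hypersurface is therefore a graph $t=\gamma(x')$ contained in $B_*$, with
$$|\nabla\gamma|\le2\sqrt d,\qquad D^n\gamma=O(h^{n-1})\quad(1\le n\le m+1).$$
This defines $\delta(x)=t-\gamma(x')$.

Consider two chambers whose closures meet $B(c,2\rho_2)$ and which lie on the same side of $\Gamma_a$. By Step 2 and part 2 of Lemma A.1, they are joined by a chain that crosses no active facet. They thus have the same type, and so
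$$\big|F-\pi_e^--\pi_e\mathbf 1_{\{t>\gamma(x')\}}\big|\le\tau\quad\text{a.e. in }B(c,2\rho_2).\tag{A.5}$$

**Step 4.** Let $r_0$ be the order of the facet through $\xi$. By (4.1) and (A.4), we have $|\partial_v^rw(\xi)|\ge J_e/4$. Therefore $r_0\le r$ and $J_e=O(h^r)$. Since $G_e>0$, we also have $|\pi_e|_*\le\Lambda J_e$. It follows that
$$h^{r_0}/A\le\|w\|\le C\Lambda J_e+2\tau=O(h^r).$$
For small $h$, this forces $r_0=r$. If $r=0$, then $1/A\le|w(\xi)|\le2J_e+2\tau\le3J_e$.

**Step 5.** By (4.1), the estimates (A.1) follow once we show that $|\psi_e|\le CE_e+O(h^m)$ on the graph of $\gamma$. For $r\ge1$, this is a consequence of (A.4) and part 4 of Lemma A.1.

Let $r=0$, and put
$$g(x')=\int_{\gamma(x')}^0\pi_e(x',t)\,dt.$$
On the graph we have $\psi_e=\omega(g_e-g)$. The measures in the column sums are supported in $B(c,2\rho_2)\cap\{|x'|\le\rho_0\}$, where $|\gamma|\le5d\rho_1\le\rho_2/2$. Their factors in the direction $v$ add up to one for $|t|\le\rho_2/2$. Hence (A.5) gives
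$$|S_{z'}-\mu'_{z'}(g)|\le C\tau.\tag{A.6}$$

Let $\pi$ be the Taylor polynomial of $w$ of degree $m-1$, and let $W(x',t)=\int_t^0\pi(x',t')\,dt'$. By (A.4), $g$ differs from $W(x',\gamma(x'))$ by at most $C\tau+O(h^m)$. We have $D^nW=O(h^{n-1})$ for $n\ge1$. In the chain rule for the derivatives of order $m+1$ of $W(x',\gamma(x'))$, a term containing $D^nW$ is therefore
$$O(h^{n-1}h^{m+1-n})=O(h^m).$$
Thus, on $|x'|\le2\rho_5$, the function $g$ is within $C\tau+O(h^m)$ of a polynomial $g_0$ of degree $m$. By (A.6) and unisolvence, $g_e$ is also within $C\tau+O(h^m)$ of $g_0$. This proves the required bound on $g_e-g$. ∎

Conversely, every true singularity is seen by some template.

**Lemma A.4.** *Suppose that a facet of order $r<m$ on $\Gamma_a$ meets $B(0,5\rho_2)$, and choose a side of $\Gamma_a$. Then there is a template $e$ of order $r$ with*
$$E_e=O(h^m),\qquad G_e\ge\tfrac12J_e\ge h^r/(CA),\qquad\|w\|\le CJ_e.$$
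*Lemma A.3 applies to $e$ with this hypersurface $\Gamma_a$, and $\delta>0$ on the chosen side.*

*Proof.* Orient $\nu_a$ towards the chosen side. By part 1 of Lemma A.1, the facet contains a point $\xi'\in B(0,\rho_5/2)$ such that $B(\xi',2\rho_4)$ meets no other hypersurface. Let $c$ be a lattice point nearest to $\xi'$, and let $\nu$ be a point of the net nearest to $\nu_a$.

On $U_e^\pm$ we have $\pm\nu_a\cdot(x-\xi')\ge\kappa-\frac14-\frac\kappa2\ge\frac14$. Hence these two sets lie in the two adjacent chambers. With the appropriate sign of $w$, Lemma A.2 gives $E_e=O(h^m)$ and $\|\pi_e-w\|=O(h^m)$.

Let $M=|D^rw(\xi')|\ge h^r/A$. The derivatives of $w$ of lower order vanish on the facet. Therefore $D^rw(\xi')$ is $\pm M$ times the $r$-th tensor power of the unit normal at $\xi'$. The derivatives of higher order are $O(h^{r+1})=O(hM)$. For small $h$ and a suitable sign $\omega$, we conclude that
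$$\|w\|+|\pi_e|_*\le CM,\qquad E_e+|\pi_e|_{>r}=O(hM),\qquad J_e\ge M/C.$$
Thus $G_e\ge J_e/2$ if $\Lambda$ is large and $h$ is small. Since $r<m$, we also have $G_e\ge Kh^m$. Finally, $\Gamma_a$ is the only hypersurface that meets $B(c,\rho_1)$, and $v\cdot\nu_a>0$. ∎

We can now prove Theorem 4.1. Let $x\in I_0$ lie in a chamber $\sigma$. We call $x$ *exceptional* if it is within $K'h^m$ of a hypersurface $\Gamma_a$ that carries a facet of order $0$ meeting $B_*$. Here $K'$ is a large constant depending on $A$. The exceptional points have measure $O(h^m)$, and there are none unless $F$ has a jump in $B_*$. We show that $|\mathcal R^\iota u(x)-F(x)|=O(h^m)$ at all other points.

**Upper bound.** Let $y\in Y$, and let $\sigma'$ be a chamber whose closure contains $y$. By part 1 of Lemma A.1, the set $\sigma'\cap B(y,\rho_1)$ contains a ball of radius $\rho_0$. For large $\Lambda$, Lemma A.2 gives
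$$\pi_y(x)-\Lambda E_y\le F_{\sigma'}(x)+O(h^m).$$
If $\sigma'=\sigma$, the candidate $y$ in (4.2) is at most $F(x)+O(h^m)$, because the penalties are non-negative.

Otherwise, join $\sigma'$ to $\sigma$ by a chain as in part 2 of Lemma A.1. Among its facets, take one for which $|w(x)|$ is largest. Then
$$F_{\sigma'}(x)\le F(x)+|w(x)|/\theta.$$
If this facet has order $m$, then $w(x)=O(h^m)$ and we are done. If it has order $r<m$, let $e$ be the template of Lemma A.4 with $\delta(y)\ge0>\delta(x)$. This template is available also for $\iota=0$, since then $r\ge1$. It suffices to show that $T_{e,y}(x)\ge|w(x)|/\theta-O(h^m)$.

By (A.1), we have $\psi_e(y)\ge-O(h^m)$. Hence, for large $\Lambda$,
$$\alpha_{e,y}\ge\tfrac14\Lambda J_e\ge|w(x)|/\theta,\qquad\beta_e(x)\ge\tfrac12J_e|\delta(x)|-O(h^m).$$
If $r=0$, then $\beta_e(x)>0$ because $x$ is not exceptional, and so $T_{e,y}(x)=\alpha_{e,y}$. If $r\ge1$, then part 4 of Lemma A.1 and the bound $\|w\|\le CJ_e$ give
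$$|w(x)|\le CJ_e|\delta(x)|+O(h^m).$$
Therefore $\Lambda\beta_e(x)\ge|w(x)|/\theta-O(h^m)$ for large $\Lambda$. In both cases the penalty is as large as required.

**Lower bound.** By part 1 of Lemma A.1 with $t=2\rho_1$, there is a point $y\in Y$ with $B(y,\rho_1)\subset\sigma$. Lemma A.2 gives
$$\pi_y(x)-\Lambda E_y=F(x)+O(h^m).$$
It remains to show that $T_{e,y}(x)=O(h^m)$ for every template $e$.

If $G_e<Kh^m$, then $T_{e,y}(x)\le\alpha_{e,y}\le\Lambda Kh^m$. Otherwise Lemma A.3 applies. The numbers $\delta(x)$ and $\delta(y)$ have the same sign, and $|\delta(y)|\ge\rho_1\ge4$.

If this sign is negative, then (A.1) gives $\psi_e(y)\le-J_e\le-G_e$, and so $\alpha_{e,y}=0$. If it is positive, then (A.1) gives, for large $\Lambda$,
$$\beta_e(x)\le-\tfrac12J_e\delta(x)+O(h^m).$$
For $r\ge1$, it follows that $T_{e,y}(x)=O(h^m)$. For $r=0$, we have $J_e\ge1/(3A)$ and $x$ is not exceptional. Hence $\beta_e(x)<0$ and $T_{e,y}(x)=0$.

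This proves part 2 of the theorem. For $\iota=0$, it proves the estimate on a dense subset of $I_0$. Since $F$ and $\mathcal R^0u$ are continuous on $I_0$, part 1 follows. ∎
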